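# The Heaviest Tail of a Composite Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth substitute for the Heaviside function should be steep at the origin and still pass gradients far from it. Park et al. recently improved this trade-off by composing a sigmoid with a hyperbolic tangent. We ask what can be gained by composing further, with arbitrary weights and biases. For every depth and sharpness, we find the exact maximum of the worst-case gradient and its unique maximizer. At depth two, this determines the parameters of their activation. We then identify all limits of composites: apart from constants, they are the functions whose inverse extends to a conformal map of the slit plane. Consequently, a bounded limit can have gradient tails $x^{-1-p}$ and $|x|^{-1-q}$ if and only if $1/p+1/q\le1$. The heaviest symmetric tail is cubic, and coming within a constant factor of it at sharpness $\rho$ takes depth of order $\log^2\rho$. Finally, we show that the sigmoid generates the smallest class of limits among smooth increasing activations, and we determine which of these activations generate every monotone function.

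## 1 Introduction

Networks with binary activations are often trained through a smooth approximation of the Heaviside function. The usual choice is the scaled sigmoid $\sigma(\beta x)$, whose gradient decays like $e^{-\beta|x|}$. A sharper sigmoid therefore loses its gradient sooner.

Park et al. [17] addressed this with the *Heavy-Tailed Activation Function*
$$\mathrm{HTAF}(x|\alpha_0,\alpha_1)=\sigma(\alpha_1\tanh(\alpha_0x)).$$
Its slope at zero is $\alpha_0\alpha_1/4$, while its gradient decays like $e^{-2\alpha_0|x|}$. They report that tuning the two parameters reduces gradient vanishing without removing it, and that a very small $\alpha_0$ is harmful.

HTAF differs from the sigmoid by one composition, which suggests composing again. In this paper, we ask *which activation functions can be built by repeated composition, and how heavy their tails can be*.

Our results are the following.

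1. We solve the trade-off between sharpness and worst-case gradient exactly at every depth (Theorem 3.1). HTAF, with explicit parameters, is the optimum at depth two.
2. We characterize the limits of composites, that is, the closure of sigmoid networks of width one (Theorem 3.2).
3. We determine all attainable pairs of tail exponents (Theorem 3.3).
4. We show that no other smooth increasing building block generates less than the sigmoid. Such a block generates every monotone function exactly when its Schwarzian derivative is positive somewhere (Theorem 3.4).

## 2 Related works

### 2.1 Neural networks of width one

**Expressivity.** Width-one leaky ReLU networks approximate every continuous monotone function [5, 2]. For smooth activations, Kidger and Lyons [11] approximate the identity by rescaling one neuron, and Shin et al. [18] approximate the step function with any non-affine analytic activation. We know of no earlier description of the whole closure for the sigmoid. Approximating flows through a cone of vector fields, as we do in Appendix B, is a standard technique; see Li, Lin and Shen [14].

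**Gradients of composites.** Park et al. [17] compare the asymptotic decay rates at depths one and two. Grohs and Trödler [9] estimate the convergence of iterates of $\tanh(ax)$ to a step function. Neither work optimizes over all composites. The appearance of $x/\sqrt{1+cx^2}$ when an odd map is iterated near a neutral fixed point is classical [3, Chapter 8].

### 2.2 Univalent functions on an interval

Maps whose inverses extend univalently to a slit plane form the *Epstein class* of one-dimensional dynamics, and its stability under composition and limits is well known [4, 12]. Loewner [15, 16] studied semigroups of transformations of the line that contain the Möbius group, and related infinitesimal generation to univalence in the half-plane. The mechanism behind Theorem 3.2 is his. We show that sigmoid layers supply the required generators, and we obtain approximation on the whole line, including flat ends. The discretization of the Loewner equation that we use appears in Bauer [1].

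FitzGerald [8] and Horn [10] characterized univalence by positivity properties of logarithms of divided differences. Our depth-free inequality (8) is a three-point inequality of their type. Such inequalities do not involve the number of factors in a composition, which is what Theorem 3.1 quantifies.

## 3 Composite activation functions and their applications

### 3.1 Notation

Let $\sigma(x)=1/(1+e^{-x})$. For $\phi:\mathbb R\to\mathbb R$, let $\mathcal C_k(\phi)$ be the set of strictly increasing functions of the form
$$A_k\circ\phi\circ A_{k-1}\circ\cdots\circ\phi\circ A_0,$$
where the $A_j:\mathbb R\to\mathbb R$ are affine. Put $\mathcal C(\phi)=\bigcup_{k\ge0}\mathcal C_k(\phi)$, and let $\overline{\mathcal C}(\phi)$ be its closure under locally uniform convergence on $\mathbb R$.

We omit $\phi$ when $\phi=\tanh$, and call the members of $\mathcal C_k$ *composites of depth $k$*. Since $\tanh$ is odd, all $A_j$ can then be taken increasing. Since $\sigma(2x)=(1+\tanh x)/2$, sigmoids and hyperbolic tangents may be mixed freely. In particular, $\mathrm{HTAF}\in\mathcal C_2$.

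We write $f^{\circ k}$ for the $k$-th iterate, $f[x,y]=(f(x)-f(y))/(x-y)$ for the divided difference, and $Sf=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative. The upper half-plane is $\mathbb H$. For an open interval $J$, we put $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$.

### 3.2 The optimal composite of each depth

Fix an input range $[-X,X]$. The *sharpness* and the *worst-case gradient ratio* of a composite $F$ are
$$\rho_X(F):=\frac{2XF'(0)}{F(X)-F(-X)},\qquad \gamma_X(F):=\min_{|x|\le X}\frac{F'(x)}{F'(0)}.$$
Neither changes when the output is shifted or rescaled. For $u>0$, let $T_u(x):=\tanh(ux)/\tanh u$.

**Theorem 3.1.** *Let $k\ge1$, $X>0$ and $\rho>1$. Let $u>0$ be the unique solution of $(u\coth u)^k=\rho$, and put*
$$\Gamma_k(\rho):=(\cosh u)^{-2k}.$$

*(a) Every $F\in\mathcal C_k$ with $\rho_X(F)\ge\rho$ satisfies $\gamma_X(F)\le\Gamma_k(\rho)$.*

*(b) Equality holds if and only if $F(x)=c_0+c_1T_u^{\circ k}(x/X)$ with $c_0\in\mathbb R$ and $c_1>0$.*

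*(c) For fixed $k$, we have $\Gamma_k(\rho)\sim4^k\exp(-2k\rho^{1/k})$ as $\rho\to\infty$. For fixed $\rho$, the sequence $\Gamma_k(\rho)$ increases strictly to $\rho^{-3}$. For fixed $\delta\in(0,1)$, the least $k$ with $\Gamma_k(\rho)\ge\delta\rho^{-3}$ is asymptotic to*
$$\frac{3\log^2\rho}{5\log(1/\delta)}\qquad(\rho\to\infty).$$

Thus passing from the sigmoid to HTAF improves the exponent from $2\rho$ to $4\rho^{1/2}$, and a third factor improves it to $6\rho^{1/3}$. Biases never help, and the optimum saturates every factor equally.

The gains are limited, because every composite satisfies $\gamma_X(F)\le\rho_X(F)^{-3}$. (This is trivial when $\rho_X(F)\le1$.) If $0\le F\le1$ and $F'(0)=\beta/4$, then $\rho_X(F)\ge\beta X/2$. Hence, at any depth,
$$\min_{|x|\le X}F'(x)\le\frac{2}{\beta^2X^3}.\tag{1}$$
The classical distortion inequality for maps with negative Schwarzian derivative gives only quadratic decay in $X$.

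### 3.3 Limits of composites

Let $\mathcal E$ be the set of continuous, nondecreasing, nonconstant functions $F:\mathbb R\to\mathbb R$ with the following property. For $J=(\inf F,\sup F)$, there is an injective holomorphic function $G$ on $\mathbb C_J$ such that
$$G(J)\subset\mathbb R\quad\text{and}\quad F(G(y))=y\ \text{ for all }y\in J.$$
Such a $G$ commutes with complex conjugation and increases on $J$, so injectivity forces $G(\mathbb H)\subset\mathbb H$. On the open interval $I_F:=G(J)$, the function $F$ is analytic with $F'>0$. It is constant on each component of $\mathbb R\setminus I_F$.

**Theorem 3.2.** *The closure $\overline{\mathcal C}$ consists exactly of $\mathcal E$ and the constant functions.*

Membership can therefore be read off from the inverse. The clipped identity is a limit of composites, with $G(y)=y$, and so is the clipped sine, with $G=\arcsin$. Leaky ReLU is not, because it is strictly increasing without being analytic. Softplus is not, because $G'(y)=e^y/(e^y-1)$ has a pole at $2\pi i$.

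Each composite of positive depth has an exponentially decaying gradient, but limits can have power tails.

**Theorem 3.3.** *For $p,q>0$, the following are equivalent.*

*(a) There are a bounded $F\in\overline{\mathcal C}$ and $c>0$ such that $F'(x)\ge cx^{-1-p}$ and $F'(-x)\ge cx^{-1-q}$ for all $x\ge1$.*

*(b) $1/p+1/q\le1$.*

*When (b) holds, both orders of decay are attained exactly by the inverse of*
$$G(y)=\frac{y}{(1-y)^{1/p}(1+y)^{1/q}},\qquad -1<y<1.$$

The extreme symmetric case $p=q=2$ is $F(x)=x/\sqrt{1+x^2}$. When rescaled to have range $(0,1)$ and slope $\beta/4$, its gradient is asymptotic to $2/(\beta^2|x|^3)$, in agreement with (1). One tail can be heavier than cubic only if the other is lighter.

**Other building blocks.** The next theorem describes what changes when the sigmoid is replaced.

**Theorem 3.4.** *Let $\phi\in C^3(\mathbb R)$ be non-affine with $\phi'>0$.*

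*(a) We have $\overline{\mathcal C}\subset\overline{\mathcal C}(\phi)$, with equality if and only if $\phi\in\mathcal E$.*

*(b) $\overline{\mathcal C}(\phi)$ contains every continuous nondecreasing function if and only if $S\phi(b)>0$ for some $b\in\mathbb R$.*

In particular, HTAF with any fixed parameters generates the same limits as the sigmoid. Proofs are given in Appendices A and B.

### 3.4 Applications

#### 3.4.1 Choosing the parameters of HTAF

Let $u\coth u=\sqrt\rho$, and set
$$\alpha_0=u/X,\qquad\alpha_1=2\sqrt\rho.\tag{2}$$
Then $\mathrm{HTAF}(x|\alpha_0,\alpha_1)=\frac12+\frac12\tanh(u)\,T_u^{\circ2}(x/X)$. By Theorem 3.1, this function maximizes $\gamma_X$ among all composites of depth two with sharpness at least $\rho$. If $\beta=\alpha_0\alpha_1$ and $\beta X\to\infty$, then (2) becomes
$$\alpha_0\sim\sqrt{\beta/(2X)},\qquad\alpha_1\sim\sqrt{2\beta X}.$$
At equal sharpness, a smaller $\alpha_0$ improves the decay rate at infinity but lowers the worst-case gradient ratio on $[-X,X]$.

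#### 3.4.2 Surrogates that composition cannot reach

Spiking networks are often trained with the derivative of $\arctan x$ [7] or of $x/(1+|x|)$ [19]. Both have $p=q=1$. By Theorem 3.3, neither is a limit of composites. The obstruction is specific to composition: the average $\int_0^1\sigma(tx)\,dt$ has a gradient of order $x^{-2}$.

## 4 Numerical illustration

Park et al. [17] use $\alpha_0\alpha_1=22$ and examine gradients up to $|x|=3$, which corresponds to $\rho\approx33$. Table 1 evaluates Theorem 3.1 at this sharpness. No training is involved.

**Table 1: Optimal worst-case gradient ratio at sharpness 33.**

| Depth $k$ | 1 | 2 | 3 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| $\Gamma_k(33)$ | $8.7\cdot10^{-29}$ | $1.7\cdot10^{-9}$ | $3.0\cdot10^{-7}$ | $1.6\cdot10^{-6}$ | $9.0\cdot10^{-6}$ | $2.8\cdot10^{-5}$ |

For $X=3$, formula (2) gives $(\alpha_0,\alpha_1)\approx(1.91,11.49)$. A third factor improves on this best HTAF by a factor of about 175. The candidate $(0.1,220)$ from [17] has a slower asymptotic decay, yet its ratio is only $\gamma_3\approx5.4\cdot10^{-28}$.

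## 5 Conclusion

We determined the best worst-case gradient that composition of sigmoids can deliver at each depth, and we identified all activation functions that arise in the limit. Composition improves exponential decay to cubic decay, and it cannot do better on both sides at once.

These results concern the activation function itself. We have not tested whether the deeper optimizers $T_u^{\circ k}$ improve the accuracy of trained binary networks. Theorem 3.2 is also qualitative, and the depth needed to approximate a general member of $\mathcal E$ remains to be determined.

## Appendix A. Proofs

For a function $f$ with positive derivative and $x\ne y$, put
$$D_f(x,y):=\log\frac{f[x,y]}{\sqrt{f'(x)f'(y)}},\qquad h(t):=\log\frac{\sinh t}{t}.$$
We have $D_{f\circ g}(x,y)=D_f(g(x),g(y))+D_g(x,y)$, and $D$ vanishes for affine maps. The identity
$$\tanh x-\tanh y=\frac{\sinh(x-y)}{\cosh x\cosh y}\tag{3}$$
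gives $D_{\tanh}(x,y)=h(x-y)$.

Let $F\in\mathcal C_k$ and $x_-<x_0<x_+$. Write the inputs of the $j$-th hyperbolic tangent at these three points as $m_j-s_j$, $m_j$ and $m_j+t_j$, with $s_j,t_j>0$. Then
$$D_F(x_-,x_0)=\sum_{j=1}^kh(s_j),\quad D_F(x_0,x_+)=\sum_{j=1}^kh(t_j),\quad D_F(x_-,x_+)=\sum_{j=1}^kh(s_j+t_j).\tag{4}$$

### A.1 Proof of Theorem 3.1

Let $r(u):=h(2u)-2h(u)=\log(u\coth u)$. With $v=2u$, we have $r'(u)=2(\sinh v-v)/(v\sinh v)>0$, so $r$ is an increasing bijection of $[0,\infty)$. Define $\Psi$ by $\Psi(r(u))=h(2u)$. Then
$$\Psi'(r(u))=\frac{v\cosh v-\sinh v}{\sinh v-v}=\frac{\sum_{n\ge1}2n\,v^{2n+1}/(2n+1)!}{\sum_{n\ge1}v^{2n+1}/(2n+1)!}.$$
This is the mean of $2n$ under weights proportional to $v^{2n+1}/(2n+1)!$. Its derivative with respect to $\log v$ is the variance of $2n$, which is positive. Hence $\Psi$ is strictly increasing and strictly convex, with $\Psi(0)=0$ and $\Psi'(0)=2$. The function $h$ is also strictly convex, since $h''(t)=t^{-2}-\sinh^{-2}t>0$.

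**Proof of (a).** Apply (4) at $-X,0,X$. Put $\Delta_+=F(X)-F(0)$, $\Delta_-=F(0)-F(-X)$ and $u_j=(s_j+t_j)/2$. By the definition of $D_F$,
$$D_F(-X,X)-D_F(-X,0)-D_F(0,X)=\log\rho_X(F)+\log\frac{(\Delta_++\Delta_-)^2}{4\Delta_+\Delta_-}\ge\log\rho.$$
Convexity gives $h(s_j)+h(t_j)\ge2h(u_j)$, so the left side is at most $\sum_jr(u_j)$. Therefore
$$\sum_{j=1}^kr(u_j)\ge\log\rho=k\,r(u).\tag{5}$$
By Jensen's inequality and the monotonicity of $\Psi$,
$$D_F(-X,X)=\sum_{j=1}^k\Psi(r(u_j))\ge k\Psi(r(u))=k\,h(2u).\tag{6}$$
It follows that
$$-\log\gamma_X(F)\ge-\log\frac{\sqrt{F'(X)F'(-X)}}{F'(0)}=D_F(-X,X)+\log\rho_X(F)\ge k\big(h(2u)+r(u)\big).$$
Since $h(2u)+r(u)=2\log\cosh u$, this proves (a). ∎

**Proof of (b).** Equality forces equality in (5) and (6). Hence $\Delta_+=\Delta_-$ and, by strict convexity, $s_j=t_j=u$ for all $j$. The three outputs of each hyperbolic tangent are then equally spaced. For $j<k$ this follows from $s_{j+1}=t_{j+1}$, and for $j=k$ from $\Delta_+=\Delta_-$. By (3), we get $\cosh(m_j+u)=\cosh(m_j-u)$, so $m_j=0$. This determines $A_0,\dots,A_{k-1}$ and gives the stated form.

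Conversely, $T_u$ is odd, increasing and concave on $[0,\infty)$, and it fixes $0$ and $\pm1$. Moreover, $T_u'(0)=u\coth u$ and $T_u'(1)=T_u'(0)/\cosh^2u$. Thus $T_u^{\circ k}(x/X)$ has sharpness $\rho$ and worst-case ratio $(\cosh u)^{-2k}$. ∎

**Proof of (c).** For fixed $k$ and $\rho\to\infty$, we have $u\to\infty$ and $\rho^{1/k}-u=u(\coth u-1)\to0$. This gives the first claim.

With $\ell=\log\rho$, we have
$$-\log\big(\rho^3\Gamma_k(\rho)\big)=k\Psi(\ell/k)-2\ell.\tag{7}$$
By the properties of $\Psi$, the right side decreases strictly to zero as $k\to\infty$. This gives the second claim.

Finally, $h(t)=t^2/6-t^4/180+O(t^6)$ yields $r(u)=u^2/3+O(u^4)$ and $h(2u)-2r(u)=u^4/15+O(u^6)$. Hence $\Psi(s)=2s+\frac35s^2+O(s^3)$. For $k=\lceil C\ell^2\rceil$, the right side of (7) tends to $3/(5C)$ as $\ell\to\infty$. Monotonicity in $k$ gives the third claim. ∎

### A.2 Proof of Theorem 3.2

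Constants are limits of increasing affine maps, and $\mathcal E\subset\overline{\mathcal C}$ follows from Theorem B.1 below. We prove the other inclusion.

**Composites belong to $\mathcal E$.** Increasing affine maps belong to $\mathcal E$. So does $\tanh$, because $\operatorname{artanh}$ is injective and holomorphic on $\mathbb C_{(-1,1)}$. Suppose that $F_1,F_2\in\mathcal E$ are strictly increasing, with ranges $J_1,J_2$ and extended inverses $G_1,G_2$. The range of $F_2\circ F_1$ is $J=F_2(J_1)$, and $G_2$ maps $\mathbb C_J$ into $\mathbb C_{J_1}$. Thus $G_1\circ G_2$ is the required extension.

**Nonconstant limits belong to $\mathcal E$.** Let $F_n\in\mathcal C$ converge to a nonconstant $F$. Let $G_n$ be the extended inverses, and put $J=(\inf F,\sup F)$. Take a bounded open interval $J'$ with closure in $J$, and choose $R$ with $F(-R)<\inf J'$ and $F(R)>\sup J'$. For large $n$, the function $G_n$ is injective and holomorphic on $\mathbb C_{J'}$, and $|G_n|\le R$ on $J'$.

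By Koebe's distortion theorem [6, Chapter 2], univalent functions on $\mathbb C_{J'}$ that are uniformly bounded at two distinct points are locally uniformly bounded. A diagonal subsequence of $(G_n)$ therefore converges locally uniformly on $\mathbb C_J$ to a holomorphic function $G$, which is real on $J$. For $y\in J$, we have $F(G(y))=\lim F_n(G_n(y))=y$. Hence $G$ is nonconstant, and it is injective by Hurwitz's theorem. ∎

### A.3 Proof of Theorem 3.3

**Proof that (a) implies (b).** Euler's product gives $h(t)=\sum_{n\ge1}\log(1+t^2/(\pi n)^2)$, so $h(t)/t^2$ is decreasing for $t>0$. For $\theta\in(0,1)$ and $s,t>0$, this and the Cauchy–Schwarz inequality give
$$(1-\theta)h(s)+\theta h(t)\ge\frac{(1-\theta)s^2+\theta t^2}{(s+t)^2}\,h(s+t)\ge\theta(1-\theta)h(s+t).$$
By (4), every composite satisfies
$$\theta(1-\theta)D_F(x_-,x_+)\le(1-\theta)D_F(x_-,x_0)+\theta D_F(x_0,x_+).\tag{8}$$
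The inequality extends to a nonconstant $F\in\overline{\mathcal C}$ at points of $I_F$. Indeed, along the subsequence in Appendix A.2, we have $G_n(y)\to G(y)$ and $F_n'(G_n(y))=1/G_n'(y)\to F'(G(y))$ for each $y\in J$.

Under (a), we have $I_F=\mathbb R$. Put $\lambda_\pm=-\log F'(\pm x)$. Since $F$ is bounded and strictly increasing, as $x\to\infty$,
$$D_F(0,\pm x)=\tfrac12\lambda_\pm-\log x+O(1),\qquad D_F(-x,x)=\tfrac12(\lambda_++\lambda_-)-\log x+O(1).$$
Substituting into (8) gives
$$\theta^2\lambda_++(1-\theta)^2\lambda_-\ge\big(2-2\theta(1-\theta)\big)\log x-O(1).$$
By (a), $\lambda_+\le(1+p)\log x+O(1)$ and $\lambda_-\le(1+q)\log x+O(1)$. Hence $\theta^2p+(1-\theta)^2q\ge1$. The choice $\theta=q/(p+q)$ gives $pq/(p+q)\ge1$, which is (b). ∎

**Proof that (b) implies (a).** Put $a=1/p$ and $b=1/q$, and extend the stated $G$ to $\mathbb C_{(-1,1)}$ with principal branches. It is a classical Schwarz–Christoffel slit map; we check its injectivity directly. For $y\in\mathbb H$ and $z=-1/y\in\mathbb H$,
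$$-1/G(y)=e^{\Lambda(z)},\qquad\Lambda(z):=(1-a-b)\log z+a\log(z+1)+b\log(z-1).$$
The coefficients are nonnegative and sum to one. Hence $0<\operatorname{Im}\Lambda<\pi$ and $\operatorname{Im}\Lambda'<0$ on $\mathbb H$. Integrating $\Lambda'$ along segments shows that $\Lambda$ is injective. Thus $G$ maps $\mathbb H$ injectively into $\mathbb H$, and likewise for the lower half-plane.

On $(-1,1)$,
$$G'(y)=(1-y)^{-a}(1+y)^{-b}\Big(1-a-b+\frac a{1-y}+\frac b{1+y}\Big)>0,$$
and $G$ maps this interval onto $\mathbb R$. So $F=G^{-1}$ belongs to $\mathcal E\subset\overline{\mathcal C}$. As $y\uparrow1$, we have $x=G(y)\asymp(1-y)^{-a}$ and $F'(x)\asymp(1-y)^{1+a}\asymp x^{-1-p}$. The left tail is treated in the same way. ∎

### A.4 Proof of Theorem 3.4

We use the terminology and lemmas of Appendix B.

**Proof of (a).** The inclusion follows from Theorems 3.2 and B.1. If equality holds, then $\phi\in\overline{\mathcal C}$, so $\phi\in\mathcal E$. Conversely, let $\phi\in\mathcal E$. Every member of $\mathcal C(\phi)$ is a composition of increasing affine maps, $\phi$ and $x\mapsto-\phi(-x)$. All of these lie in $\overline{\mathcal C}$, which is closed under composition. ∎

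**Proof of (b).** Suppose first that $S\phi\le0$ everywhere. The rule $S(f\circ g)=(Sf\circ g)(g')^2+Sg$ gives $Sf\le0$ for all $f\in\mathcal C(\phi)$. The function $w=(f')^{-1/2}$ satisfies $w''=-\frac12(Sf)w$, so it is convex. Hence the minimum of $f'$ on any compact interval is attained at an endpoint. By the mean value theorem,
$$f[1,2]\ge\min\{f[0,1],f[2,3]\}.$$
This inequality passes to limits. It fails for a function that is constant on $[1,2]$ and strictly increasing elsewhere.

Now suppose that $S\phi$ is positive somewhere, and fix $R>0$. Let $V$ be the set of fields $v$ such that both $v$ and $-v$ are admissible on $(-R,R)$. By Lemma B.2, $V$ is a closed linear space. It contains $1$ and $x$ because of the affine maps, and it contains $x^2$ by Lemma B.3.

For $|c|<1/R$ and small $\tau>0$, Lemma B.3 shows that both maps
$$M_{-c}\circ N_{\pm\tau}\circ M_c(x)=x\mp2\tau\frac{x^3}{1+cx}+O(\tau^2)$$
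are reachable on $(-R,R)$. Thus $x^3/(1+cx)\in V$. Derivatives with respect to $c$ are limits of difference quotients, so they also lie in $V$. At $c=0$ they give $x^3,x^4,\dots$. By Weierstrass's theorem, $V$ contains all continuous functions. Since $R$ is arbitrary, every continuous field is admissible on $\mathbb R$.

For $\lambda>0$, the time-one map of $v(x)=(\log\lambda)\max\{x-x_0,0\}$ is the identity to the left of $x_0$ and has slope $\lambda$ to the right. It is reachable on $\mathbb R$ by Lemma B.2. Composing these maps with affine maps gives every strictly increasing, continuous, piecewise linear function with finitely many pieces. Such functions are dense among continuous nondecreasing functions. ∎

## Appendix B. Approximation of the class $\mathcal E$ by composites

Throughout this appendix, $\phi\in C^3(\mathbb R)$ is non-affine and $\phi'>0$.

**Theorem B.1.** *We have $\mathcal E\subset\overline{\mathcal C}(\phi)$.*

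### B.1 Notations

A function is *reachable* on an open interval $U$ if it is a locally uniform limit on $U$ of members of $\mathcal C(\phi)$. We use three elementary facts.

- If $f$ is reachable on $U$, $g$ is reachable on $U'$ and $f(U)\subset U'$, then $g\circ f$ is reachable on $U$.
- A function that is reachable on each member of an exhausting sequence of subintervals of $U$ is reachable on $U$.
- A continuous pointwise limit of reachable functions is reachable, because monotonicity makes the convergence locally uniform.

A continuous function $v$, viewed as a vector field, is *admissible* on $U$ if for every compact $K\subset U$,
$$\inf_{f\in\mathcal C(\phi)}\ \sup_{x\in K}|f(x)-x-\tau v(x)|=o(\tau)\qquad(\tau\downarrow0).$$
The infimum is unchanged if $f$ ranges over functions reachable on an open interval containing $K$. Finally, put
$$M_c(x):=\frac{x}{1+cx}\ \text{ on }\{1+cx>0\},\qquad N_t(x):=\frac{x}{\sqrt{1+4tx^2}}\ \text{ on }\{1+4tx^2>0\}.$$

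### B.2 Elementary flows

**Lemma B.2.** *The admissible fields on $U$ form a convex cone that is closed under locally uniform limits. If $v$ is locally Lipschitz and admissible on $\mathbb R$, then for $t>0$ its time-$t$ map is reachable on any open interval on which it is defined.*

*Proof.* Rescaling $\tau$ gives positive multiples. Composing the approximations for $v$ and $w$ gives $x+\tau(v+w)(x)+o(\tau)$ on compact sets. If admissible fields $v_n$ converge to $v$, then the infimum for $v$, divided by $\tau$, has upper limit at most $\sup_K|v-v_n|$ for every $n$.

For the flow, fix a compact set of initial points and a compact interval containing their trajectories in its interior. Let $L$ be a Lipschitz constant of $v$ there. Iterate the approximation with step $\tau=t/n$. The errors satisfy $e_0=0$ and $e_{j+1}\le(1+L\tau)e_j+o(\tau)$, uniformly in $j$, as long as the iterates remain in the interval. For large $n$ they therefore remain there, and $\max_{j\le n}e_j\to0$. ∎

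**Lemma B.3.** *The fields $\pm x^2$ and $-x^3$ are admissible on $\mathbb R$. The maps $M_c$ for $c\in\mathbb R$ and $N_t$ for $t>0$ are reachable on their domains. If $S\phi$ is positive somewhere, the same holds for $N_t$ with $t<0$.*

*Proof.* For $b\in\mathbb R$ and $\varepsilon\ne0$ of either sign, $\mathcal C(\phi)$ contains
$$\phi_{b,\varepsilon}(x):=\frac{\phi(b+\varepsilon x)-\phi(b)}{\varepsilon\phi'(b)}=x+a_2\varepsilon x^2+a_3\varepsilon^2x^3+o(\varepsilon^2),$$
where $a_j=\phi^{(j)}(b)/(j!\,\phi'(b))$. The expansion is uniform on compact sets. Choosing $b$ with $a_2\ne0$ shows that $\pm x^2$ are admissible. The map $M_c$ is the time-one map of $-cx^2$, so it is reachable.

For arbitrary $b$, we have $a_3-a_2^2=S\phi(b)/6$, and hence
$$M_{a_2\varepsilon}\circ\phi_{b,\varepsilon}(x)=x+\tfrac16S\phi(b)\,\varepsilon^2x^3+o(\varepsilon^2).$$
Thus $S\phi(b)x^3$ is admissible. If $S\phi\ge0$ everywhere, then $(\phi')^{-1/2}$ is positive and concave on $\mathbb R$, hence constant. This is excluded, so $-x^3$ is admissible. Since $N_t$ is the flow of $-2x^3$, Lemma B.2 gives the remaining claims. ∎

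### B.3 Proof of Theorem B.1

We use two classical theorems.

**Loewner's slit theorem** [13, Section 4.1]. Let $K$ be a Jordan arc with one endpoint $\xi\in\mathbb R$ and all other points in $\mathbb H$. There are $T>0$ and a continuous $W:[0,T]\to\mathbb R$ with $W_0=\xi$ such that the solution of
$$\partial_tg_t(z)=\frac{2}{g_t(z)-W_t},\qquad g_0(z)=z,\tag{9}$$
exists on $[0,T]$, with $g_t(z)\ne W_t$, for every $z\in(\mathbb H\cup\mathbb R)\setminus K$. Real points are included by Schwarz reflection. The map $g_T$ sends $\mathbb H\setminus K$ conformally onto $\mathbb H$, and $g_T(z)=z+O(1/z)$ at infinity.

**Carathéodory's kernel theorem** [6, Section 3.1]. Let $\Omega_n\subsetneq\mathbb C$ and $\Omega\subsetneq\mathbb C$ be simply connected domains containing $0$. Suppose that $\Omega_n$ increases to $\Omega$, or that $\Omega_n$ decreases and $\Omega$ is the component containing $0$ of the interior of $\bigcap_n\Omega_n$. Then the Riemann maps of $\Omega_n$ onto the disc, normalized to fix $0$ with positive derivative, converge locally uniformly on $\Omega$ to that of $\Omega$.

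**Step 1: slit maps are reachable.** Let $\iota(x)=-1/x$, an involution that preserves $\mathbb H$. Let $\Sigma$ be a Jordan arc with one endpoint $a<0$ and all other points in $\mathbb H$. Apply the slit theorem to $K=\iota(\Sigma)$, so that $W_0=-1/a>0$, and put
$$f_\Sigma(x):=\iota\big(g_T(\iota(x))-W_T\big),\qquad f_\Sigma(0):=0.$$
This function maps $\mathbb H\setminus\Sigma$ conformally onto $\mathbb H$ and is continuous up to $(a,\infty)$. We claim that it is reachable on $(a,\infty)$.

In the coordinate $z=\iota(x)$, the map $M_c$ is the translation $z\mapsto z-c$. Its domain condition $1+cx>0$ says that $z-c$ and $z$ have the same sign. The map $N_t$ is the time-$t$ flow of $\dot z=2/z$. Let $\tau=T/n$, $c_0=W_0$ and $c_j=W_{j\tau}-W_{(j-1)\tau}$, and consider
$$f_n:=M_{c_n}\circ N_\tau\circ\cdots\circ M_{c_1}\circ N_\tau\circ M_{c_0}.$$
This is the function obtained in place of $f_\Sigma$ when $W_t$ in (9) is replaced by the step function $W_{\tau\lfloor t/\tau\rfloor}$.

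Fix $x\in(a,\infty)\setminus\{0\}$ and put $z=\iota(x)$. Either $z>W_0$ or $z<0$. Hence $g_t(z)-W_t$ has the sign of $z$ and is bounded away from zero on $[0,T]$. The step functions converge uniformly to $W$. By Gronwall's inequality, the corresponding solutions converge to $g_t(z)$ uniformly in $t$. So for large $n$ all domain conditions hold at $x$, and $f_n(x)\to f_\Sigma(x)$. At $x=0$, both functions vanish.

The factors of $f_n$ are increasing and their domains are intervals. If the domain conditions hold at two points, they therefore hold between them. By Lemma B.3, $f_n$ is reachable on any given relatively compact open subinterval of $(a,\infty)$ for large $n$. The claim follows.

**Step 2: every $F\in\mathcal E$ is reachable on $I_F$.** After translations, assume $0\in I_F$ and $F(0)=0$. Fix $y_-<0<y_+$ in $J$, and put $J'=(y_-,y_+)$, $a=G(y_-)$ and $b=G(y_+)$. It suffices to show that $F$ is reachable on $(a,b)$.

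For a simply connected domain $\Omega\subsetneq\mathbb C$ containing $0$, let $R_\Omega:\Omega\to\mathbb C_{J'}$ be the conformal bijection that fixes $0$ with positive derivative. For $\theta\in(0,\pi)$, let
$$L_\theta:=\Big\{y:\Big|\arg\frac{y-y_-}{y_+-y}\Big|<\theta\Big\},\qquad\Omega_\theta:=G(L_\theta).$$
The closure of $L_\theta$ is a compact subset of $\mathbb C_J$. Hence $\Omega_\theta$ is a Jordan domain, symmetric about $\mathbb R$. Its upper boundary is a Jordan arc $\eta:[0,1]\to\mathbb C$ from $a$ to $b$ with $\eta((0,1))\subset\mathbb H$. For $s\in(0,1)$, put $\Sigma_s=\eta([0,s])$. Let $\Omega_{\theta,s}$ be $\mathbb C_{(a,b)}$ with $\Sigma_s$ and its mirror image removed. This is a symmetric, simply connected domain.

As $s\uparrow1$, these domains decrease to $\mathbb C_{(a,b)}\setminus\partial\Omega_\theta$, whose component containing $0$ is $\Omega_\theta$. As $\theta\uparrow\pi$, the domains $\Omega_\theta$ increase to $G(\mathbb C_{J'})$, whose normalized map is $G^{-1}$. Two applications of the kernel theorem give
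$$F=\lim_{\theta\uparrow\pi}\ \lim_{s\uparrow1}R_{\Omega_{\theta,s}}\quad\text{on }(a,b).\tag{10}$$

By uniqueness, $f:=R_{\Omega_{\theta,s}}$ commutes with conjugation, so it maps $\mathbb H\setminus\Sigma_s$ conformally onto $\mathbb H$. Hence $f=\mu\circ f_{\Sigma_s}$ for a Möbius automorphism $\mu$ of $\mathbb H$. Both maps fix $0$, so $\mu(x)=\lambda x/(1+cx)$ with $\lambda>0$ and $c\in\mathbb R$. The interval $f_{\Sigma_s}((a,b))$ contains $0$, and it avoids the pole of $\mu$ because $f$ is finite on $(a,b)$. It therefore lies in the domain of $M_c$. By Step 1 and Lemma B.3, $f$ is reachable on $(a,b)$. By (10), so is $F$.

**Step 3: the flat ends.** Let $d>0$. The map $M_{-1/d}$ sends $(-\infty,d)$ onto $(-d,\infty)$, and its inverse is $M_{1/d}$. Choose $f_n\in\mathcal C(\phi)$ converging to $M_{-1/d}$ on $(-\infty,d)$. For any $R>0$ and large $n$, we have $f_n(-R)>-d$, so $M_{1/d}\circ f_n$ is reachable on $(-R,\infty)$. These functions are increasing and smaller than $d$, and they converge to $x$ for $-R<x<d$. They therefore converge to $\min\{x,d\}$, which is thus reachable on $\mathbb R$.

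The class $\mathcal C(\phi)$ is invariant under $f(x)\mapsto-f(-x)$, so $\max\{x,-d\}$ is also reachable on $\mathbb R$. Together with Step 2, this shows that
$$x\mapsto F\big(\min\{\max\{x,a\},b\}\big)$$
is reachable on $\mathbb R$ whenever $a<0<b$ lie in $I_F$. As $[a,b]$ exhausts $I_F$, these functions converge pointwise to $F$. Hence $F\in\overline{\mathcal C}(\phi)$. ∎
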